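# How Much Identification Does a MinMax Specification Test Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Marcoux, Russell, and Wan (2023) test moment inequality models without identification conditions, using a sample split that gives up $n^{-1/2}$-local power. This paper determines when two tests that keep this power are valid: subsampling, and their own test without the split. We assume i.i.d. data, compact parameter and index sets, and stochastic equicontinuity. For each test we give a condition on the population moments that is sufficient for uniform size control, with an arbitrarily small constant added to the critical value, and necessary when the sampling noise is otherwise unrestricted. This settles a question those authors raise: a polynomial minorant is neither necessary nor sufficient for subsampling. On convex parameter spaces, a minorant of exponent $\gamma\ge1$ and smoothness of order $\beta\in[1,2]$ guarantee its validity if and only if $\gamma<\beta$. At $\gamma=\beta$ there is a Gaussian model in which every pointwise consistent critical value gives asymptotic size one. For smooth conditional inequalities with box instruments, a covariate density bounded above and below, and an interior linear minorant, subsampling is valid with one conditioning variable. With two, its size can be arbitrarily close to one.

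*Keywords:* Moment Inequality, Polynomial Minorant, Specification Testing, Subsampling, Uniformity

## 1 Introduction

A moment inequality model is refuted when no parameter value satisfies all of its inequalities. The usual evidence is the MinMax statistic, which is the largest sample violation minimized over the parameter space. Most critical values for it are justified by two assumptions on the population moments: a polynomial minorant and equicontinuous gradients. Marcoux, Russell, and Wan (2023), henceforth MRW, remove both. Their test evaluates the moments on subsamples of size $q_n=o(n)$, and it has no nontrivial power against violations of order $o(q_n^{-1/2})$.

There are two obvious ways to recover the lost power. One is to run their test without splitting the sample. The other is to subsample the MinMax statistic. MRW note in their Remark 3.3 that they know of no primitive conditions for the second, and that it is unclear whether it needs a minorant. This paper finds how far their assumption-free size result extends to these two tests. It makes three contributions, all for i.i.d. data, compact parameter and index sets, and stochastically equicontinuous moments.

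First, we find the weakest condition on the population moments under which each test controls size. Subsampling requires that any pattern of violations and slack attainable at scale $q_n^{-1/2}$ be attainable at scale $n^{-1/2}$ at a nearby parameter value. The unsplit test requires only that nearly feasible parameter values be close to values whose violation is $o(n^{-1/2})$. If either condition fails, there is Gaussian noise under which the corresponding test over-rejects. For the unsplit test the worst-case size is then at least one half.

Second, we show that a minorant is neither necessary nor sufficient for subsampling. On a convex parameter space, a minorant of exponent $\gamma$ suffices when the moments are smooth of order $\beta\in(\gamma,2]$. At $\gamma=\beta$ we construct a model with three inequalities in which *every* pointwise consistent critical value gives asymptotic size one. For $\beta=1$ the model satisfies the standard minorant. For $\beta=2$ its moments are quadratic polynomials, so more smoothness does not help.

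Third, we study conditional inequalities with box instruments. Suppose the conditional moments have Lipschitz gradients and satisfy a linear minorant at interior covariate values, and the covariate density is bounded above and below. Then the unsplit test is valid for any number of covariates, and subsampling is valid for one. With two covariates, subsampling can reject a true null with probability arbitrarily close to one. Along a subsequence of sample sizes, this can happen at a single fixed distribution.

### 1.1 Previous Literature

Subsampling is pointwise valid when the statistic has a limit law that is continuous at the relevant quantile (Politis and Romano (1994)). Romano and Shaikh (2008) and Andrews and Guggenberger (2009) prove uniform validity for tests of a fixed parameter value in moment inequality models. For minimized statistics, Romano and Shaikh (2008, Theorem 3.4) assume a high-level condition on the distribution of the statistic; see also Romano and Shaikh (2012). As MRW report, Bugni, Canay, and Shi (2017, Remark 4.3) conjecture that a minorant may be needed to verify it. Our comparison of limits at two sample sizes along drifting sequences follows Andrews and Guggenberger (2010).

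The minorant goes back to Chernozhukov, Hong, and Tamer (2007). Bugni, Canay, and Shi (2015, 2017) combine it with equicontinuous gradients to justify tests with finitely many moments, and to compare them with subsampling. Kaido, Molinari, and Stoye (2022) relate such assumptions to constraint qualifications. Our conditions are necessary in the sense in which the constraint qualification of Gould and Tolle (1971) is necessary, with the noise in the role of the objective function.

The closest recent work is Loh (2026), who studies the re-optimization bootstrap of Bugni, Canay, and Shi (2017) and Hong and Li (2018) for general minimax statistics. Under smoothness conditions he proves uniform validity given a uniform minorant, and he provides a modified procedure for slower identification rates. He also shows that pointwise exactness and uniform validity can conflict when no uniform identification rate is available. The sufficient conditions in our Corollary 3.1(ii) are of the same kind as in these papers and use the same device of contracting toward the identified set. The new results are the two equivalences, the impossibility result in models that *do* have a uniform minorant, and the dependence on the number of covariates.

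The link between convexity and local size control, which our three-inequality example exploits, is emphasized by Fang and Santos (2019). Armstrong (2015) shows how smoothness and the covariate dimension govern the behavior of integrated conditional moments.

### 1.2 Roadmap

Section 2 introduces the tests and two examples. Section 3 states the assumptions and the two characterizations. Section 4 presents the sharp examples, and Section 5 concludes. Appendix A proves the main results, using lemmas from Appendix B.

## 2 Overview and Examples

Let $\Theta\subset\mathbb R^{d_\theta}$ be compact, let $\mathcal T$ be a compact metric space, and put $\mathbb T=\Theta\times\mathcal T$. The null hypothesis is that some $\theta\in\Theta$ satisfies
$$E_P[m(W_i,\theta,t)]\le0\quad\text{for all }t\in\mathcal T .$$
In a conditional model, $t$ indexes both the inequality and the instrument function. Given positive weights $\varsigma_P$, write $\mu_P(\theta,t)=E_P[m(W_i,\theta,t)]/\varsigma_P(\theta,t)$. For a bounded function $\mu$ on $\mathbb T$, define
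$$Q_\mu(\theta)=\sup_{t\in\mathcal T}\mu(\theta,t),\qquad V(\mu)=\inf_{\theta\in\Theta}Q_\mu(\theta),\qquad \Theta_I(\mu)=\{\theta:Q_\mu(\theta)\le0\}.$$
With sample means $\bar m_n$ and positive estimated weights $\hat\varsigma_n$, the MinMax statistic is
$$T_n=\inf_{\theta\in\Theta}T_n(\theta),\qquad T_n(\theta)=\sup_{t\in\mathcal T}\frac{\sqrt n\,\bar m_n(\theta,t)}{\hat\varsigma_n(\theta,t)}.$$
Fix $\alpha\in(0,1/2)$, and let $\eta\ge0$ be the small constant used by Andrews and Shi (2013) and MRW.

**The subsampling test.** Let $q_n\to\infty$ and $q_n/n\to0$. Compute $V(\sqrt{q_n}\,\bar m_{q_n}/\hat\varsigma_n)$ on every subset of $q_n$ observations, and let $\hat c_n^{ss}$ be the $1-\alpha$ quantile of these values. Reject if $T_n>\hat c^{ss}_n+\eta$. With $\eta=0$ this is the test in MRW's Section 3.5.1.

**The unsplit test.** Let $\hat\theta_n$ be measurable with $T_n(\hat\theta_n)\le T_n+e_n$, for constants $e_n\to0$. Let $v_n^\sharp=\sqrt n(\bar m_n^\sharp-\bar m_n)/\hat\varsigma_n$ be the bootstrap process, and let $c_n^\sharp(\theta)$ be the conditional $1-\alpha$ quantile of $\sup_tv^\sharp_n(\theta,t)$. Reject if $T_n(\hat\theta_n)>c_n^\sharp(\hat\theta_n)+\eta$. Apart from an $\eta$ in the quantile level, this is MRW's test with one subsample of size $n$. It needs a single minimization.

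To see the difficulty, let $Z$ be the Gaussian limit of the empirical process. The full-sample and subsample statistics behave like
$$V(Z+\sqrt n\,\mu_P)\qquad\text{and}\qquad V(Z+\sqrt{q_n}\,\mu_P).$$
If $\Theta$ is a single point, then $\mu_P\le0$ under the null and the second quantity is the larger. Otherwise the minimization also visits points where some moments are positive. These violations cost less in a subsample, so the subsample statistic can be too small.

**Example 1.** *Let $\Theta=[0,1]$ and consider one inequality with $\mu(\theta)=a(\theta-1/2)$, where $a\in(0,1]$ is unknown. This is the weak instrument example of MRW's Section 3.4.1 on a bounded parameter space. Neither test is guaranteed to control size.*

**Example 2.** *Let $\Theta=[0,1]$ and $\mu(\theta)=\theta^L$, where $L\ge1$ is unknown. The identified set is $\{0\}$, and no minorant of any form holds uniformly in $L$. The unsplit test nevertheless controls size. Subsampling is guaranteed to do so if and only if $\log q_n/\log n\to1$.*

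Both examples are verified in Section 3.4.

## 3 Methodology

### 3.1 Main Assumptions

Let $\mathcal P_0$ be a class of null distributions, and write $v_{n,P}=\sqrt n(\bar m_n/\varsigma_P-\mu_P)$. The symbol $\|\cdot\|$ denotes the supremum norm for functions and the Euclidean norm for vectors.

**Assumption 3.1.** *(i) The $W_i$ are i.i.d. under $P\in\mathcal P_0$, and the suprema and infima of sample quantities considered below are measurable.*

*(ii) $|m(w,\theta,t)|/\varsigma_P(\theta,t)\le\boldsymbol M(w)$, where $\sup_PE_P[\boldsymbol M^{2+\delta}]<\infty$ for some $\delta>0$.*

*(iii) For every $\varepsilon>0$, with $d$ the metric on $\mathbb T$,*
$$\lim_{r\downarrow0}\limsup_{n\to\infty}\sup_{P\in\mathcal P_0}\Pr{}_P\Big(\sup_{d(x,x')\le r}|v_{n,P}(x)-v_{n,P}(x')|>\varepsilon\Big)=0 .$$

*(iv) $\|\varsigma_P/\hat\varsigma_n-1\|\to0$ in probability, uniformly over $\mathcal P_0$.*

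Part (iii) follows from the entropy condition in MRW's Assumption 3.1 when the weighted moment functions are continuous in mean square, uniformly in $P$ (van der Vaart and Wellner (1996), Theorem 2.11.1). Compactness and this continuity are restrictions relative to MRW. We also use the full instrument class in place of their finite approximations. The next assumption is the usual bootstrap central limit theorem, and only the unsplit test needs it.

**Assumption 3.2.** *Whenever $P_n\in\mathcal P_0$ and $v_{n,P_n}\rightsquigarrow Z$ along a subsequence, the bounded Lipschitz distance between the conditional law of $v_n^\sharp$ and the law of $Z$ tends to zero in probability along that subsequence.*

These assumptions concern the noise. To separate it from identification, fix a uniformly bounded class $\mathcal M$ of functions $\mu$ with $\Theta_I(\mu)\ne\varnothing$. A *sampling model for $\mathcal M$* is a choice of moment functions, weights and $\mathcal P_0$ that satisfies Assumption 3.1 and has $\mu_P\in\mathcal M$ for all $P\in\mathcal P_0$.

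The simplest are the *one-factor models*. Given $f\in C(\mathbb T)$, the weights equal one and the researcher observes the random functions
$$m(W_i,\cdot)=\mu+\xi_if,\qquad \xi_i\sim N(0,1),\quad\mu\in\mathcal M .$$
These models satisfy both assumptions.

A test *controls size* if, for every $\eta>0$,
$$\limsup_{n\to\infty}\sup_{P\in\mathcal P_0}\Pr{}_P(\text{reject})\le\alpha .$$

### 3.2 Necessary and Sufficient Conditions for Size Control

The condition for subsampling is the following.

**Condition S.** *For every $u\in C(\mathcal T)$ and $\varepsilon>0$ there is an $N$ with the following property. If $n\ge N$, $\mu\in\mathcal M$, $\sqrt nV(\mu)\ge-1/\varepsilon$ and*
$$\sqrt{q_n}\,\mu(\theta,\cdot)\le u,$$
*then some $\theta'\in\Theta$ with $\|\theta'-\theta\|\le\varepsilon$ satisfies*
$$\sqrt n\,\mu(\theta',\cdot)\le u+\varepsilon .$$

The function $u$ may take both signs. Its positive part describes tolerated violations and its negative part describes required slack. The restriction on $V(\mu)$ exempts distributions well inside the null.

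**Theorem 3.1.** *For any $\mathcal M$, any subsample sizes $q_n$ and any $\alpha\in(0,1/2)$, the following are equivalent:*

*(a) Condition S holds.*

*(b) The subsampling test controls size in every sampling model for $\mathcal M$.*

*(c) The subsampling test controls size in every one-factor model for $\mathcal M$.*

*If they fail, there is a one-factor model in which the asymptotic size exceeds $\alpha$ for all sufficiently small $\eta\ge0$.*

The unsplit test needs less.

**Condition R.** *For every $\varepsilon>0$ there is an $N$ with the following property. If $n\ge N$, $\mu\in\mathcal M$, $\sqrt nV(\mu)\ge-1/\varepsilon$ and $\sqrt nQ_\mu(\theta)\le1/\varepsilon$, then some $\theta'\in\Theta$ with $\|\theta'-\theta\|\le\varepsilon$ satisfies $\sqrt nQ_\mu(\theta')\le\varepsilon$.*

**Theorem 3.2.** *If Condition R holds, the unsplit test controls size in every sampling model for $\mathcal M$ that satisfies Assumption 3.2. If Condition R fails, then for all sufficiently small $\eta\ge0$ the supremum of its asymptotic size over one-factor models is at least $1/2$, however $\hat\theta_n$ is chosen.*

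Thus MRW's sample split can be dropped, whatever the noise, exactly when Condition R holds. Condition S implies Condition R: apply it with $u\equiv\varepsilon/2$ and tolerance $\varepsilon/2$. Example 2 with $q_n=\lfloor n^{4/5}\rfloor$ shows that the converse fails. The test with one minimization is therefore valid under a strictly weaker condition than the test that minimizes in every subsample.

**Remark 3.1.** *Both tests have power tending to one along alternatives that satisfy Assumptions 3.1 and 3.2 and $\sqrt nV(\mu_{P_n})\to\infty$. Up to factors $1+o_p(1)$, the statistic is at least $\sqrt nV(\mu_{P_n})-O_p(1)$, while both critical values are at most $\sqrt{q_n}V(\mu_{P_n})+O_p(1)$. MRW's Theorem 3.2 requires the violation to diverge at scale $\sqrt{q_n}$.*

### 3.3 Primitive Conditions

Call $\mathcal M$ *uniformly identified* if there is a nondecreasing $\psi:(0,\infty)\to(0,\infty)$ with
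$$Q_\mu(\theta)\ge\psi\big(\operatorname{dist}(\theta,\Theta_I(\mu))\big)\quad\text{for all }\mu\in\mathcal M,\ \theta\notin\Theta_I(\mu).\tag{3.1}$$
A *minorant of exponent $\gamma$* is the case $\psi(r)=cr^\gamma$. Since $\Theta$ is bounded, the standard polynomial minorant (MRW's Assumption 3.6) is the case $\gamma=1$.

Call $\mathcal M$ *smooth of order $\beta\in(1,2]$* if the gradients $\nabla_\theta\mu(\cdot,t)$ are Hölder continuous with exponent $\beta-1$, uniformly in $(\mu,t)$. Smoothness of order one means that the functions $\mu(\cdot,t)$ are uniformly Lipschitz.

**Corollary 3.1.** *Suppose each $\mu(\cdot,t)$ is continuous.*

*(i) Uniform identification implies Condition R.*

*(ii) Let $\Theta$ be convex and let (3.1) hold. Suppose there is $\omega\ge0$, with $\omega(r)/\psi(r)\to0$ as $r\downarrow0$, such that*
$$\mu((1-\lambda)\theta_0+\lambda\theta,t)\le(1-\lambda)\mu(\theta_0,t)+\lambda\mu(\theta,t)+\lambda\,\omega(\|\theta-\theta_0\|)\tag{3.2}$$
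*for all $\mu,\theta_0,\theta,t$ and $\lambda\in[0,1]$. Then Condition S holds for all subsample sizes. This covers a minorant of exponent $\gamma\geq 1$ with smoothness of order $\beta>\gamma$. It also covers the standard minorant with uniformly equicontinuous gradients.*

*(iii) If $\Theta$ and all $\mu(\cdot,t)$ are convex, Condition S holds for all subsample sizes if and only if $\mathcal M$ is uniformly identified.*

### 3.4 Discussion of the Conditions

In Example 1 take $a=2/\sqrt n$. Then $\sqrt nV(\mu)=-1$ and $\sqrt nQ_\mu(1)=1$, while $\sqrt nQ_\mu\ge1/2$ on $[3/4,1]$. Condition R fails with $\varepsilon=1/4$, and hence Condition S fails too.

In Example 2 the set $\{\mu\le y\}$ is $[0,y^{1/L}]$. For $0<x<y<1$,
$$y^{1/L}-x^{1/L}\le\frac{y^{1/L}}{L}\log(y/x)\le\frac{\log(y/x)}{\log(1/y)} .$$
Taking $y=1/(\varepsilon\sqrt n)$ and $x=\varepsilon/\sqrt n$ gives Condition R. Condition S is trivial for $u\le0$. For $u>0$, taking $y=u/\sqrt{q_n}$ and $x=u/\sqrt n$ gives it when $\log q_n/\log n\to1$.

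Conversely, suppose $\log q_n/\log n\le\rho<1$ along a subsequence, and take $L=\log n$. Then $\theta=e^{-\rho/2}$ satisfies $\sqrt{q_n}\mu(\theta)\le1$, whereas $\sqrt n\mu(\theta')\le2$ forces $\theta'\le e^{-1/2}+o(1)$. So Condition S fails. In particular, subsampling is valid here with $q_n=\lfloor n/\log n\rfloor$, and a minorant is not necessary.

The necessity statements in Theorems 3.1 and 3.2 let the noise be chosen unfavorably. A particular model can violate the conditions and still control size because of its covariance structure. The next section exhibits failures in explicit models.

## 4 Analytical Examples

### 4.1 Three Inequalities in a Gaussian Location Model

Fix $\beta\in[1,2]$ and let $\Theta=\{\theta\in[0,\infty)^3:\|\theta\|\le1\}$. Define
$$p(w)=w_1^2-w_2^2,\qquad \pi(w)=w_1w_2+w_1w_3+w_2w_3,\qquad\Gamma=(p+\pi,\ -p+\pi,\ p-w_3^2).$$
The three moment functions are the coordinates of
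$$m(W_i,\theta)=W_i+\|\theta\|^{\beta-2}\,\Gamma(\theta),\tag{4.1}$$
where the second term is zero at the origin. Let $s=(1,-1,1)'$, and let $\mathcal P_0$ consist of the laws
$$P_{a,\sigma}=N\big((0,0,a)',\ (1-\sigma^2)ss'+\sigma^2I_3\big),\qquad a\in[0,1],\ \sigma\in(0,1].$$
Every moment has unit variance. The weights may be either ones or sample standard deviations.

**Theorem 4.1.** *In model (4.1):*

*(i) The identified sets are nonempty, the moments are smooth of order $\beta$, and $Q_\mu(\theta)\ge\operatorname{dist}(\theta,\Theta_I(\mu))^\beta/36$ throughout $\mathcal P_0$.*

*(ii) Under $P_{0,\sigma}$, $T_n$ has a limit law, and $\hat c_n^{ss}$ converges in probability to its $1-\alpha$ quantile $c_\sigma$.*

*(iii) Let $\hat c_n$ be any critical value, possibly randomized, with $\hat c_n\le c_\sigma+o_p(1)$ under each $P_{0,\sigma}$. Then for every $\eta\ge0$,*
$$\liminf_{n\to\infty}\sup_{P\in\mathcal P_0}\Pr{}_P(T_n>\hat c_n+\eta)\ge2\Phi(-\eta).$$

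The bound equals one at $\eta=0$ and exceeds $0.999999$ at the value $\eta=10^{-6}$ that MRW recommend. The case $\beta=1$ shows that the standard minorant is not sufficient. The case $\beta=2$ shows that a quadratic minorant is not sufficient even for polynomial moments.

Part (iii) also shows that, in this model, a valid critical value for $T_n$ cannot be consistent for the limiting quantile at every $P_{0,\sigma}$. The unsplit test, which is valid here by Corollary 3.1(i), must therefore be conservative. Since a minorant of one exponent implies minorants of all larger exponents, we obtain the following.

**Corollary 4.1.** *Let $\gamma\ge1$ and $\beta\in[1,2]$. Subsampling controls size in all sampling models with convex $\Theta$, a minorant of exponent $\gamma$ and smoothness of order $\beta$ if and only if $\gamma<\beta$.*

### 4.2 Conditional Inequalities with One or Two Covariates

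Consider finitely many inequalities $E_P[m(W_i,\theta,\tau)\mid X_i]\le0$ with $X_i\in[-1,1]^{d_x}$. The instruments are the indicators of closed boxes $B\subset[-1,1]^{d_x}$, metrized by their corners, so that $t=(\tau,B)$. The weights equal one. The next assumption imposes the two standard conditions on the conditional moments.

**Assumption 4.1.** *$\Theta$ is convex, and there is $A<\infty$ such that for all $P\in\mathcal P_0$:*

*(i) $X_i$ has a density with values in $[1/A,A]$.*

*(ii) $h_P(\theta,\tau,x)=E_P[m(W_i,\theta,\tau)\mid X_i=x]$ is bounded by $A$ and has an $A$-Lipschitz gradient in $(\theta,x)$.*

*(iii) For $\theta\notin\Theta_I(\mu_P)$,*
$$\max_\tau\max_{x\in[-1/2,1/2]^{d_x}}h_P(\theta,\tau,x)\ge\operatorname{dist}(\theta,\Theta_I(\mu_P))/A .$$

The counterexample has $\Theta=[0,1]$, covariates uniform on $[-1,1]^2$, and two inequalities:
$$E[\theta-Y_{i1}\mid X_i]\le0,\qquad E[Y_{i2}+\theta Y_{i3}-\theta^2\mid X_i]\le0.\tag{4.2}$$
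Given $X_i=x$, the vector $Y_i$ is normal with identity covariance and mean
$$\big(\lambda(\|x\|)\|x\|^2,\ 0,\ a\big),$$
where $a\in[0,1]$ and $\lambda$ is a function with values in $[1,\Lambda]$. The identified set is $\{0\}$.

**Theorem 4.2.** *(i) Let Assumptions 3.1 and 4.1 hold. If $d_x=1$, subsampling controls size for all subsample sizes. If Assumption 3.2 also holds, the unsplit test controls size for every $d_x$.*

*For every $\varepsilon>0$ there are $\Lambda,A<\infty$ and $\eta_0>0$ such that the following hold in model (4.2), where $d_x=2$, for all $\eta\in[0,\eta_0]$.*

*(ii) The class with $\lambda\equiv\Lambda$ and $a\in[0,1]$ satisfies Assumptions 3.1 and 4.1, and subsampling has asymptotic size at least $1-\varepsilon$ for all subsample sizes.*

*(iii) For each sequence of subsample sizes there is a single null distribution $P$, satisfying Assumptions 3.1 and 4.1, at which the subsampling test has $\limsup_n\Pr_P(\text{reject})\ge1-\varepsilon$.*

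The threshold arises because integration over boxes turns a linear conditional minorant into a minorant of exponent $1+d_x/2$. This is below two only when $d_x=1$. In part (ii) all conditional moments are quadratic polynomials. In part (iii) they remain polynomial in $\theta$, but the curvature of one regression function oscillates near its minimum.

## 5 Conclusion

Under compactness and stochastic equicontinuity, Conditions R and S describe exactly which classes of population moments allow MRW's sample split to be dropped or replaced by subsampling, whatever the noise. Dropping the split is justified by any uniform minorant and needs no differentiability. Subsampling needs more, and it can fail in smooth conditional models with two covariates. We have not characterized tests that use moment selection, and we have not treated unbounded parameter spaces.

## A Proofs of the Main Results

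### A.1 Preliminaries

Subsequences are not relabeled. We write $k_\alpha=\Phi^{-1}(1-\alpha)>0$ and use three facts throughout.

*Properties of $V$.* The functional $V$ is monotone, positively homogeneous and 1-Lipschitz, and $V(z+b)=V(z)+b$ for constants $b$. Hence
$$\Delta_n(\mu,z):=V(z+\sqrt n\mu)-V(z+\sqrt{q_n}\mu)\le(\sqrt n-\sqrt{q_n})V(\mu)+2\|z\|.\tag{A.1}$$
Since $V\le0$ on $\mathcal M$, it follows that $\sqrt nV(\mu_n)$ is bounded along any sequence with $\Delta_n(\mu_n,z)\ge0$.

*Estimated weights.* A superscript $\circ$ marks a quantity computed with $\varsigma_P$ in place of $\hat\varsigma_n$. Thus $T_n^\circ=V(v_{n,P}+\sqrt n\mu_P)$. For $\delta<1$, the maps $x\mapsto x\pm\delta|x|$ are continuous and increasing, so they commute with suprema, infima and quantiles. On the event $\|\varsigma_P/\hat\varsigma_n-1\|\le\delta$ we therefore have
$$|T_n-T_n^\circ|\le\delta|T_n^\circ|,\tag{A.2}$$
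and the same holds for $T_n(\theta)$ and $\hat c_n^{ss}$.

*Quantiles.* The support of a centered Gaussian element $Z$ of $C(\mathbb T)$ is a linear subspace, so it is connected. If $G$ is continuous on it, the support of $G(Z)$ is an interval. The $1-\alpha$ quantile $c$ of $G(Z)$ then satisfies
$$\Pr(G(Z)\le c-\varepsilon)<1-\alpha<\Pr(G(Z)\le c+\varepsilon)\quad\text{for all }\varepsilon>0.\tag{A.3}$$
Consequently the quantile is continuous under weak convergence at this law.

### A.2 Proofs

*Proof of Theorem 3.1.* Clearly (b) implies (c).

**Step 1: (a) implies (b).** Fix $\eta>0$. Suppose the rejection probability under $P_n\in\mathcal P_0$ tends to $\alpha'>\alpha$ along a subsequence. Write $\mu_n=\mu_{P_n}$, and pass to a subsequence as in Lemma B.2(i).

Suppose first that $d_n=-\sqrt nV(\mu_n)\to\infty$ along a further subsequence. Then $T_n^\circ/d_n\to-1$ in probability. With population weights, each subsample statistic differs from $\sqrt{q_n}V(\mu_n)=o(d_n)$ by at most the norm of that subsample's empirical process. The expected fraction of subsamples in which this norm exceeds $M$ is $\Pr_{P_n}(\|v_{q_n,P_n}\|>M)$. Tightness and Markov's inequality give $\hat c_n^{ss\circ}/d_n\to0$ in probability. By (A.2) the rejection probability tends to zero, a contradiction.

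So $\sqrt nV(\mu_n)$ is bounded. Lemma B.2(ii) gives limits $F$ and $G$, and Lemma B.1 gives $F\le G$. Let $c$ be the $1-\alpha$ quantile of $G(Z)$. By Lemma B.2(iii),
$$\alpha'\le\Pr(F(Z)\ge c+\eta)\le\Pr(G(Z)>c)\le\alpha,$$
again a contradiction.

**Step 2: (c) implies (a).** Suppose Condition S fails. By Lemma B.1 there are $z\in C(\mathbb T)$, $\kappa>0$ and $\mu_n\in\mathcal M$ with $\Delta_n(\mu_n,z)\ge\kappa$ along a subsequence. By (A.1), $\sqrt nV(\mu_n)$ is bounded.

Take $b>\|z\|$ and consider the one-factor model with $f=(z+b)/k_\alpha>0$. Here $Z=\xi f$ with $\xi\sim N(0,1)$. Lemma B.2(ii) gives limits with $F(z)\ge G(z)+\kappa$. Both limits are monotone, are 1-Lipschitz, and commute with the addition of constants.

Since $f>0$, the map $x\mapsto G(xf)$ is continuous and nondecreasing. The $1-\alpha$ quantile of $G(Z)$ is therefore $c=G(k_\alpha f)=G(z)+b$. Also,
$$F(xf)\ge F(k_\alpha f)-(k_\alpha-x)_+\|f\|\ge c+\kappa-(k_\alpha-x)_+\|f\|.$$
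For $0\le\eta\le\kappa/2$, Lemma B.2(iii) shows that the lower limit of the rejection probability along the subsequence is at least
$$\Pr(F(Z)>c+\kappa/2)\ge\Pr\Big(\xi>k_\alpha-\frac{\kappa}{2\|f\|}\Big)>\alpha.\qquad\blacksquare$$

*Proof of Theorem 3.2.* **Step 1: Sufficiency.** Fix $\eta>0$. Suppose the rejection probability under $P_n$ tends to $\alpha'>\alpha$ along a subsequence on which $v_{n,P_n}\rightsquigarrow Z$. Let $c(\cdot)$ be as in Lemma B.3, and put $H_n=\sqrt nQ_{\mu_{P_n}}$.

If $\inf H_n\to-\infty$ along a further subsequence, then $T_n(\hat\theta_n)\to-\infty$ in probability while the critical value stays bounded. This contradicts $\alpha'>0$, so $\inf H_n$ is bounded. By (A.2), $T_n(\hat\theta_n)=T_n^\circ+o_p(1)$ and
$$H_n(\hat\theta_n)\le T_n^\circ(\hat\theta_n)+\|v_{n,P_n}\|=O_p(1).$$
This bound is the content of MRW's Lemma 3.1.

Choose $M>0$ such that $\Theta_n=\{H_n\le M\}$ satisfies $\limsup\Pr(\hat\theta_n\notin\Theta_n)<\alpha'-\alpha$. Choose $\theta_n\in\Theta_n$ with $c(\theta_n)\le\inf_{\Theta_n}c+1/n$, and pass to a subsequence with $\theta_n\to\theta^*$. Apply Condition R with a tolerance that tends to zero slowly. This gives $\theta_n'\to\theta^*$ with $\limsup H_n(\theta'_n)\le0$, and hence
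$$T_n^\circ\le\sup_tv_{n,P_n}(\theta_n',t)+o(1).$$
By Lemma B.3, rejection together with $\hat\theta_n\in\Theta_n$ implies
$$\sup_tv_{n,P_n}(\theta_n',t)\ge c(\theta^*)+\eta-o_p(1).$$
The left side converges in law to $\sup_tZ(\theta^*,t)$, so the upper limit of the probability of this event is at most $\alpha$. This contradicts the choice of $M$.

**Step 2: Necessity.** Suppose Condition R fails for some $\varepsilon$. Let $\mathbb B(r)$ denote the closed ball in $\Theta$ of radius $r$ around a point $\theta^*$. Along a subsequence there are $\mu_n\in\mathcal M$ and $\theta_n\to\theta^*$ such that $H_n=\sqrt nQ_{\mu_n}$ satisfies
$$H_n\ge-1/\varepsilon\text{ on }\Theta,\qquad H_n(\theta_n)\le1/\varepsilon,\qquad H_n>\varepsilon\text{ on }\mathbb B(\varepsilon/2).$$
By a diagonal argument we may assume that $\inf_{\mathbb B(r)}H_n$ converges, to $\bar H(r)\in[\varepsilon,1/\varepsilon]$ say, for each rational $r\in(0,\varepsilon/2)$.

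Fix $\delta>0$ with $\delta k_\alpha<\varepsilon/2$. Since $\bar H$ is monotone and bounded, some $r$ has $\bar H(r/2)-\bar H(r)<\delta^2$. Use the one-factor model with
$$f(\theta,t)=f(\theta)=L(\|\theta-\theta^*\|-r/2)_+,\qquad\text{where }\delta Lr/2=2/\varepsilon+1.$$
With $\zeta=\sqrt n\,\bar\xi_n\sim N(0,1)$, we have $T_n(\theta)=H_n(\theta)+\zeta f(\theta)$ and $c_n^\sharp(\theta)=(k_\alpha+o_p(1))f(\theta)$. Because $f$ vanishes on $\mathbb B(r/2)$,
$$T_n(\hat\theta_n)\le\bar H(r/2)+o(1),$$
with a nonrandom remainder.

Now let $\zeta>\delta$ and let $n$ be large. Outside $\mathbb B(r)$ we have $T_n(\theta)\ge1/\varepsilon+1$, so $\hat\theta_n\in\mathbb B(r)$. It follows that $T_n(\hat\theta_n)>\varepsilon$ and
$$\delta f(\hat\theta_n)\le\bar H(r/2)-\bar H(r)+o(1)\le\delta^2 .$$
Thus $c_n^\sharp(\hat\theta_n)\le\delta k_\alpha+o_p(1)$. For $\eta\le\varepsilon/2$, the rejection probability is at least $\Phi(-\delta)-o(1)$ along the subsequence. Let $\delta\downarrow0$. ■

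*Proof of Corollary 3.1.* Each $Q_\mu$ is lower semicontinuous, so $\Theta_I(\mu)$ is compact.

(i) If $\sqrt n\,\psi(\varepsilon)>1/\varepsilon$, every $\theta$ with $\sqrt nQ_\mu(\theta)\le1/\varepsilon$ is within $\varepsilon$ of $\Theta_I(\mu)$.

(ii) Let $\sqrt{q_n}\mu(\theta,\cdot)\le u$. If $\theta\in\Theta_I(\mu)$, take $\theta'=\theta$. Otherwise let $\theta_0$ be a nearest point of $\Theta_I(\mu)$, at distance $r$. Then $\sqrt{q_n}\psi(r)\le\|u\|$, so $r\to0$ uniformly. Put $\lambda=\sqrt{q_n/n}$ and $\theta'=(1-\lambda)\theta_0+\lambda\theta$. Then $\|\theta'-\theta\|\le r$, and (3.2) gives
$$\sqrt n\mu(\theta',\cdot)\le\sqrt{q_n}\mu(\theta,\cdot)+\sqrt{q_n}\,\omega(r)\le u+\|u\|\,\omega(r)/\psi(r).$$
This proves Condition S.

For differentiable moments, write $D=\theta-\theta_0$. Then
$$\mu(\theta_0+\lambda D,t)-(1-\lambda)\mu(\theta_0,t)-\lambda\mu(\theta,t)=\lambda\int_0^1\big[\nabla\mu(\theta_0+x\lambda D,t)-\nabla\mu(\theta_0+xD,t)\big]'D\,dx .$$
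So (3.2) holds with $\omega(r)$ equal to $r$ times the common modulus of continuity of the gradients. This gives the two special cases.

(iii) Sufficiency is (ii) with $\omega=0$. If uniform identification fails, there are $\varepsilon>0$, $\mu_j$ and $\theta_j$ with $\operatorname{dist}(\theta_j,\Theta_I(\mu_j))\ge2\varepsilon$ and $Q_{\mu_j}(\theta_j)\to0$. Let $a_j>0$ be the minimum of $Q_{\mu_j}$ on the closed $\varepsilon$-ball around $\theta_j$.

Start at the point attaining $a_j$, and move a fraction $\lambda=\varepsilon/(2\operatorname{diam}\Theta)$ of the way to a global minimizer. The resulting point is still infeasible. Convexity gives $0<(1-\lambda)a_j+\lambda V(\mu_j)$, so $V(\mu_j)\ge-a_j/\lambda$.

Take $n_j=\lceil a_j^{-2}\rceil$, which we may assume strictly increasing. Set $q_{n_j}=\lfloor1/Q_{\mu_j}(\theta_j)\rfloor\le\sqrt{n_j}$, and $q_n=\lfloor\sqrt n\rfloor$ for other $n$. Then $\sqrt{n_j}V(\mu_j)$ is bounded and $\sqrt{q_{n_j}}Q_{\mu_j}(\theta_j)\to0$, while $\sqrt{n_j}Q_{\mu_j}\ge1$ on the ball. Condition S fails with $u\equiv1/4$ and a small enough tolerance. ■

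*Proof of Theorem 4.1.* The map $w=\|\theta\|^{\beta/2-1}\theta$ is a bijection of $\Theta$ with inverse $\theta=\|w\|^{2/\beta-1}w$. In these coordinates $m=W_i+\Gamma(w)$. The empirical process does not depend on $\theta$, and Assumption 3.1 is immediate.

(i) The function $\|\theta\|^{\beta-2}\Gamma(\theta)$ is homogeneous of degree $\beta$ and infinitely differentiable off the origin. It is therefore smooth of order $\beta$. The maximal moment is
$$Q=\max\{|p|+\pi,\ a+p-w_3^2\},$$
so the identified set is $\{w_1=w_2=0,\ \sqrt a\le w_3\le1\}$.

Put $x=\|(w_1,w_2)\|$, $y=w_3$ and $\delta=(\sqrt a-y)_+$. Then
$$x^2\le|p|+2w_1w_2\le2Q,\qquad xy\le\pi\le Q,\qquad\delta^2+2\delta y=(a-y^2)_+\le2Q .$$
With $\varrho=x+y+\delta$, these bounds give
$$\varrho(x+\delta)\le2x^2+2\delta^2+xy+\delta y\le9Q .$$
The point $(0,0,y+\delta)$ is feasible and lies within $x+\delta$ of $w$. Both points have norm at most $\varrho$. On the segment joining them, the derivative of the inverse map has norm at most $2\varrho^{2/\beta-1}$. Since $x+\delta\le\varrho$,
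$$\operatorname{dist}(\theta,\Theta_I)^\beta\le4\varrho^{2-\beta}(x+\delta)^\beta\le4\varrho(x+\delta)\le36Q .$$

(ii) For $b\ge0$ and $z\in\mathbb R^3$, define
$$J_b(z)=\inf_{w\in[0,\infty)^3}\max\{z_1+p+\pi,\ z_2-p+\pi,\ z_3+b+p-w_3^2\}.$$
This is finite, since it is at least $(z_1+z_2)/2$. Because $\sqrt n\,\Gamma(w)=\Gamma(n^{1/4}w)$, the quantity $V(z+\sqrt n\mu)$ at $a=b/\sqrt n$ is the same infimum restricted to $n^{1/4}\Theta$. It therefore converges to $J_b(z)$.

Hence $T_n\rightsquigarrow J_b(Z)$ under $P_{b/\sqrt n,\sigma}$. Here $Z=\sqrt{1-\sigma^2}\,\zeta s+\sigma\tilde\zeta$, with $\zeta\sim N(0,1)$ and $\tilde\zeta\sim N(0,I_3)$ independent. For $b=0$, Lemma B.2(iii) applies with $F=G=J_0$ on the functions that are constant in $\theta$.

(iii) Choose $w_3=0$, $w_1w_2=0$ and $p=-\sqrt{1-\sigma^2}\,\zeta$. Then $\Gamma(w)=ps$, so $J_0(Z)\le\sigma\|\tilde\zeta\|$. Thus $c_\sigma\le C\sigma$, where $C$ is the $1-\alpha$ quantile of $\|\tilde\zeta\|$.

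Next let $M=\max_k|z_k|$ and $b>4M$. At any $w$ where the maximum defining $J_b(z)$ is at most $M$, we have $|p|+\pi\le2M$ and $w_3^2\ge b-4M$. Since $(w_1+w_2)w_3\le\pi$,
$$|p|\le(w_1+w_2)^2\le\frac{4M^2}{b-4M}.$$
At every other $w$ the maximum exceeds $M\ge\max(z_1,z_2)$. Therefore
$$J_b(z)\ge\max(z_1,z_2)-\frac{4M^2}{b-4M}.\tag{A.4}$$

For fixed $b$ and $\sigma>0$, the Gaussian sample laws $P^n_{b/\sqrt n,\sigma}$ are contiguous to $P^n_{0,\sigma}$. So $\hat c_n\le C\sigma+o_p(1)$ under them as well. The lower limit of the size is thus at least $\Pr(J_b(Z)>C\sigma+\eta)$. Let $b\to\infty$ using (A.4), and then let $\sigma\to0$, so that $\max(Z_1,Z_2)\to|\zeta|$. Fatou's lemma gives the bound $\Pr(|\zeta|>\eta)=2\Phi(-\eta)$. ■

*Proof of Corollary 4.1.* For $\gamma<\beta$, use Corollary 3.1(ii) and Theorem 3.1. For $\gamma\ge\beta$, use Theorem 4.1. ■

*Proof of Theorem 4.2.* (i) Let $\theta\notin\Theta_I$ and $e=\operatorname{dist}(\theta,\Theta_I)/A$. Choose $\tau$ and $x_0\in[-1/2,1/2]^{d_x}$ with $h_P(\theta,\tau,x_0)\ge e$. In particular $e\le A$.

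Take a cube with a vertex at $x_0$ and side $\rho=\frac12\sqrt{e/(d_xA)}\le\frac12$, oriented so that $\nabla_xh_P(\theta,\tau,x_0)'(x-x_0)\ge0$ on it. On this cube, $h_P\ge e-Ad_x\rho^2/2\ge e/2$. Hence
$$Q_{\mu_P}(\theta)\ge e\rho^{d_x}/(2A),$$
which is a minorant of exponent $1+d_x/2$. By Assumption 4.1(ii) the integrated moments are smooth of order two. Apply Corollary 3.1 and Theorems 3.1 and 3.2.

We next fix the constants for (ii) and (iii). In model (4.2), the moment functions are box indicators multiplied by elements of a fixed finite-dimensional space. They have an envelope with uniformly bounded moments and are uniformly continuous in mean square. So Assumption 3.1 holds.

Use the notation of Lemma B.4. Every limit process $Z$ lies in $C_0$, and $Z(0,2,\cdot)$ is Gaussian white noise with variance $|B|$. The laws of $U_Z$ and $\Psi_l(Z)$ therefore do not depend on $a$ or $\lambda$.

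There are infinitely many disjoint boxes, so $U_Z(0)>0$ almost surely. Since $U_Z(x)\ge U_Z(0)-x$,
$$U_Z(0)\ge\Psi_1(Z)\ge\frac{c_0}{1+c_0}U_Z(0)>0 .$$
By (B.3), $U_Z(x)\to0$ as $x\to\infty$. Thus
$$0\le\Psi_\Lambda(Z)\le\max\{c_0\Lambda^{-1/2},U_Z(\Lambda^{1/2})\}\to0\quad\text{as }\Lambda\to\infty .$$
Choose $\eta_0>0$ with $\Pr(\Psi_1(Z)>2\eta_0)\ge1-\varepsilon$. Then choose $\Lambda$ so that the $1-\alpha$ quantile of $\Psi_\Lambda(Z)$ is at most $\eta_0$. Assumption 4.1(iii) holds because $h_P(\theta,1,0)=\theta$.

(ii) The conditional moments are polynomials with bounded coefficients, so Assumption 4.1 holds for large $A$. Take $a_n=(nq_n)^{-1/8}$. Then $n^{1/4}a_n\to\infty$ and $q_n^{1/4}a_n\to0$. Lemma B.4 gives (B.2) on $C_0$, with $F(z)=U_z(0)$ and $G=\Psi_\Lambda$. By Lemma B.2, the lower limit of the rejection probability is at least $\Pr(U_Z(0)>2\eta_0)\ge1-\varepsilon$.

(iii) Take $a=0$. Let $\chi:\mathbb R\to[0,1]$ be smooth, supported on $[-1,1]$, with $\chi(0)=1$. Put $u_0=0$, and choose $n_j$ recursively so that $u_j=\frac18\log n_j$ and $u_j'=\frac18\log q_{n_j}$ satisfy
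$$u_{j-1}+2j\le u_j'\le u_j-2j .$$
This is possible because $q_n\to\infty$ and $n/q_n\to\infty$. For $r>0$ define
$$\lambda(r)=\Lambda-(\Lambda-1)\sum_{j\ge1}\chi\Big(\frac{-\log r-u_j}{j}\Big).$$
The summands have disjoint supports. So $\lambda$ takes values in $[1,\Lambda]$, and $r\lambda'(r)$ and $r^2\lambda''(r)$ are bounded by a constant depending only on $\Lambda$ and $\chi$. The function $\lambda(\|x\|)\|x\|^2$ then has a continuous gradient and, off the origin, a bounded Hessian. Assumption 4.1 follows, with $A$ independent of the subsample sizes.

For each $r>0$ we have $\lambda(n_j^{-1/8}r)\to1$ and $\lambda(q_{n_j}^{-1/8}r)\to\Lambda$. Lemma B.4 gives (B.2) on $C_0$ along $n_j$, with $F=\Psi_1$ and $G=\Psi_\Lambda$. By Lemma B.2, the lower limit of the rejection probability along $n_j$ is at least $\Pr(\Psi_1(Z)>2\eta_0)\ge1-\varepsilon$. ■

## B Additional Results

**Lemma B.1.** *Condition S holds if and only if*
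$$\limsup_{n\to\infty}\sup_{\mu\in\mathcal M}\Delta_n(\mu,z)\le0\quad\text{for every }z\in C(\mathbb T).\tag{B.1}$$

*Proof.* Let Condition S hold, and suppose $\Delta_n(\mu_n,z)\ge\kappa>0$ along a subsequence. By (A.1), $\sqrt nV(\mu_n)$ is bounded, and hence so is $c_n=V(z+\sqrt{q_n}\mu_n)$. Let $\theta_n$ attain $c_n$ to within $1/n$. Pass to a subsequence with $c_n\to c$ and $\theta_n\to\theta^*$.

For small $\varepsilon>0$ put $u=c+\varepsilon-z(\theta^*,\cdot)$. By uniform continuity of $z$, eventually $\sqrt{q_n}\mu_n(\theta_n,\cdot)\le u$. Condition S then gives $\theta_n'$ within $2\varepsilon$ of $\theta^*$ with $\sqrt n\mu_n(\theta_n',\cdot)\le u+\varepsilon$. Therefore
$$V(z+\sqrt n\mu_n)\le c+2\varepsilon+\sup_{\|\theta-\theta^*\|\le2\varepsilon}\|z(\theta,\cdot)-z(\theta^*,\cdot)\|.$$
For small $\varepsilon$ this contradicts $\Delta_n(\mu_n,z)\ge\kappa$.

Conversely, let Condition S fail for $(u,\varepsilon)$, with witnesses $\mu_n$ and $\theta_n\to\theta^*$ along a subsequence. Define
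$$z(\theta,t)=L\|\theta-\theta^*\|-u(t),\qquad\text{where }L\varepsilon/2=\|u\|+1/\varepsilon+\varepsilon .$$
Then $V(z+\sqrt{q_n}\mu_n)\le L\|\theta_n-\theta^*\|\to0$.

If $\|\theta-\theta_n\|\le\varepsilon$, some $t$ has $\sqrt n\mu_n(\theta,t)>u(t)+\varepsilon$, so $\sup_t(z+\sqrt n\mu_n)(\theta,t)>\varepsilon$. For every other $\theta$ and large $n$ we have $\|\theta-\theta^*\|\ge\varepsilon/2$, and the supremum is at least $L\varepsilon/2-\|u\|+\sqrt nV(\mu_n)\ge\varepsilon$. Thus $\liminf\Delta_n(\mu_n,z)\ge\varepsilon$ along the subsequence, and (B.1) fails. ■

**Lemma B.2.** *Let Assumption 3.1 hold, let $P_n\in\mathcal P_0$, and write $\mu_n=\mu_{P_n}$.*

*(i) Every subsequence has a further subsequence along which $v_{n,P_n}$ and $v_{q_n,P_n}$ both converge weakly to the law of a centered Gaussian element $Z$ of $C(\mathbb T)$.*

*(ii) If $\sqrt nV(\mu_n)$ is bounded, it can be chosen so that, for all $z\in C(\mathbb T)$, there are finite limits*
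$$V(z+\sqrt n\mu_n)\to F(z),\qquad V(z+\sqrt{q_n}\mu_n)\to G(z).\tag{B.2}$$

*(iii) Suppose that, along a subsequence as in (i), (B.2) holds on a closed set that contains $Z$ almost surely. Then $T_n\rightsquigarrow F(Z)$, and $\hat c_n^{ss}$ converges in probability to the $1-\alpha$ quantile of $G(Z)$.*

*Proof.* (i) By Assumption 3.1(ii) and (iii), both sequences are asymptotically tight and their subsequential limits have continuous paths (van der Vaart and Wellner (1996), Theorems 1.3.9 and 1.5.7 and Addendum 1.5.8). The two processes have the same bounded covariance kernel for each $n$. By Lyapunov's theorem, their limits along a common subsequence have the same Gaussian marginals.

(ii) The maps in (B.2) are 1-Lipschitz in $z$ and bounded at $z=0$. Apply a diagonal argument on a countable dense subset of $C(\mathbb T)$.

(iii) By the Lipschitz property, (B.2) remains true with $z$ on the left replaced by any $z_n\to z$. The extended continuous mapping theorem (van der Vaart and Wellner (1996), Theorem 1.11.1) gives $T_n^\circ\rightsquigarrow F(Z)$ and $V(v_{q_n,P_n}+\sqrt{q_n}\mu_n)\rightsquigarrow G(Z)$.

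With population weights, the subsampling distribution function at any point is a U-statistic of degree $q_n$ whose kernel takes values in $[0,1]$. By Hoeffding (1963), it differs from its mean by more than $\varepsilon$ with probability at most $2\exp(-2\lfloor n/q_n\rfloor\varepsilon^2)$. It therefore converges in probability to the distribution function of $G(Z)$ at continuity points. Conclude with (A.3) and (A.2). ■

**Lemma B.3.** *Let Assumptions 3.1 and 3.2 hold, and let $v_{n,P_n}\rightsquigarrow Z$ along a subsequence. The $1-\alpha$ quantile $c(\theta)$ of $\sup_tZ(\theta,t)$ is continuous in $\theta$, and $\sup_\theta|c_n^\sharp(\theta)-c(\theta)|\to0$ in probability along that subsequence.*

*Proof.* Let $\mathcal L_\theta$ be the law of $\sup_tZ(\theta,t)$. Since $Z$ has continuous paths, $\theta\mapsto\mathcal L_\theta$ is weakly continuous and has compact range. By (A.3), the quantile map is continuous at every point of that range. Hence $c$ is continuous. By compactness, for each $\varepsilon>0$ there is $\delta>0$ such that, for all $\theta$, any law within bounded Lipschitz distance $\delta$ of $\mathcal L_\theta$ has quantile within $\varepsilon$ of $c(\theta)$. The maps $z\mapsto\sup_tz(\theta,t)$ are all 1-Lipschitz, so Assumption 3.2 gives the result. ■

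The last lemma concerns model (4.2). Write $|B|=\Pr(X_i\in B)$. Let $C_0$ be the closed subspace of those $z\in C(\mathbb T)$ that vanish whenever $|B|=0$. By compactness, each $z\in C_0$ satisfies
$$\sup\{|z(\theta,\tau,B)|:|B|\le\delta\}\to0\quad\text{as }\delta\downarrow0.\tag{B.3}$$
Let $c_0=\sup_B\frac14\int_B(1-\|y\|^2)\,dy$, with the supremum over all boxes in $\mathbb R^2$. Then $1/8\le c_0<\infty$. For $z\in C_0$, $x\ge0$ and $l\ge1$, define
$$U_z(x)=\sup_B\{z(0,2,B)-x|B|\}\ge0,\qquad\Psi_l(z)=\inf_{x\ge0}\max\{c_0x/l,\ U_z(x)\}.$$

**Lemma B.4.** *Let $k_j\to\infty$, and suppose $\lambda(k_j^{-1/8}r)\to l$ for every $r>0$. Let $\mu_j$ be the population moments of model (4.2) with $a=a_j$. For every $z\in C_0$,*
$$V(z+\sqrt{k_j}\mu_j)\to\begin{cases}\Psi_l(z)&\text{if }k_j^{1/4}a_j\to0,\\ U_z(0)&\text{if }k_j^{1/4}a_j\to\infty.\end{cases}$$

*Proof.* Put $\rho=k_j^{-1/8}$ and $\theta=\rho^2w$. Let $K_{\tau j}(w)$ be the supremum over boxes of $(z+\sqrt{k_j}\mu_j)(\theta,\tau,B)$. The quantity of interest is $\inf_w\max\{K_{1j}(w),K_{2j}(w)\}$. Rescaling the covariates by $\rho$ gives
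$$D_j(w):=\sup_B\sqrt{k_j}\,\mu_j(\theta,1,B)=\sup_{B'\subset[-1/\rho,1/\rho]^2}\frac14\int_{B'}\big(w-\lambda(\rho\|y\|)\|y\|^2\big)\,dy .$$

**Step 1: Bounding $w$.** The centered square of side $\sqrt{w/\Lambda}$ shows that $D_j(w)\ge w^2/(8\Lambda)$. Now $K_{1j}\ge D_j-\|z\|$, and the objective at $w=0$ is at most $\|z\|$. We may therefore restrict the infimum to $w\le\bar w$, where $\bar w^2=16\Lambda\|z\|+1$. Since $c_0/l\ge1/(8\Lambda)$, the infimum defining $\Psi_l(z)$ may likewise be restricted to $x\le\bar w^2$. All limits below are uniform in $w\le\bar w$.

**Step 2: The first inequality.** If a nondegenerate box $B'$ gives a nonnegative integral, the average of $\|y\|^2$ over it is at most $\bar w$. The average of $y_i^2$ over an interval is at least a quarter of its maximum there. Hence $B'\subset[-2\sqrt{\bar w},2\sqrt{\bar w}]^2$. The same holds with $\lambda$ replaced by $l$. Dominated convergence on this square, followed by a change of scale, gives $D_j(w)\to c_0w^2/l$.

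In the original coordinates these boxes have $|B|=O(\rho^2)$, so (B.3) gives $K_{1j}\ge D_j-o(1)$. For the reverse bound fix $\delta>0$. Over boxes with $|B|>\delta$, the expectation $E[\|X_i\|^2\,1\{X_i\in B\}]$ is bounded away from zero, while $\theta\to0$. Their contribution tends to $-\infty$. The remaining boxes contribute at most $D_j$ plus the supremum in (B.3). Letting $\delta\downarrow0$ gives
$$K_{1j}(w)\to c_0w^2/l .$$

**Step 3: The second inequality.** We have
$$K_{2j}(w)=\sup_B\big\{z(\rho^2w,2,B)+(k_j^{1/4}a_jw-w^2)|B|\big\}.$$
If $k_j^{1/4}a_j\to0$, this converges to $U_z(w^2)$, which proves the first case. If $k_j^{1/4}a_j\to\infty$, the coefficient of $|B|$ is eventually nonnegative on $[0,\bar w]$, so $K_{2j}(w)\ge U_z(0)-o(1)$. At $w=0$ the objective is $\max\{o(1),U_z(0)\}$. This proves the second case. ■
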